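# RELAY-MMAB: Communication Needs No Synchronisation in Multiplayer Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic multiplayer bandits, synchronized players can exchange statistics through collisions and match a central controller. The dynamic model without sensing was proposed to rule such protocols out. We show that it does not. Our algorithm is run by anonymous players who have no common clock, never observe collisions, and keep entering and leaving the game, each knowing her own lifetime. Once lifetimes and their overlaps exceed a threshold that is logarithmic in the horizon $T$, its regret is of the order of the centralized regret plus $\mathrm{poly}(K)\log T$ per player, where $K$ is the number of arms. Statistics pass from one generation to the next, so the population resolves gaps that no individual could detect. We also prove that a logarithmic cost per player is unavoidable, even with a clock and known means. For fixed $K\ge3$ and lifetimes and overlaps at least $L$, the minimax regret is thus $\sqrt T+T/L$ up to logarithmic factors.

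## 1 Introduction

In multiplayer bandits, several players repeatedly choose among $K$ arms with unknown mean rewards. Players who choose the same arm collide and receive nothing. The model describes radios competing for channels. Performance is measured by the **regret** with respect to the best collision-free allocation. For a central controller, the optimal regret is a sum of terms $\log(T)/\Delta$, where $\Delta$ denotes a gap between means [1].

Boursier and Perchet [4] showed that decentralized players reach this rate by using collisions as bits. The exact centralized constant was obtained in [18]. The approach was also carried over to players who cannot tell a collision from a zero reward [9, 14, 16]. All these protocols require the players to start together and to stay until the end.

Boursier and Perchet identified this synchronization as the source of communication. They proposed to study instead players who arrive at arbitrary times and do not sense collisions, and argued that such players cannot run similar protocols. Their algorithm for that model, DYN-MMAB, has every player learn alone. Its regret bound is quadratic in $1/\Delta$ and carries an extra factor $M$, the number of players.

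Departures look worse still, since a player who stays briefly has no time to learn [4]. With $N$ players in total, Rosenski et al. [15] obtain a regret of order $\sqrt{NT}$, using collision sensing, a common clock and a known gap. Fan et al. [7] remove the last two requirements and obtain a bound of order $N\sqrt{T\log T}+N\log(T)/\Delta^2$. Departures without sensing are studied empirically in [17]. We refer to [5] for a survey.

This paper makes two contributions.

**Section 2.** We construct a communication protocol that needs neither synchronization nor sensing. In the dynamic model of [4], it attains the centralized rate up to an additive term that does not depend on the gaps. The guarantee survives departures, even when the population is renewed many times before any gap can be detected.

**Section 3.** We show that both terms of our bound are necessary. In particular, arrivals cost a logarithmic regret each, even with a common clock. For a fixed number of arms, the price of decentralization is therefore additive.

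Several ingredients have earlier sources. Decoding by elimination comes from superimposed codes [10], and sequences that tolerate arbitrary shifts were used for the collision channel in [13]. Zhang et al. [19] use random codes and random messages to rank two players who start together. Gan [8] eliminates candidate messages with positive rewards, for labeled synchronous players. Both [9] and [8] exploit the fact that communication is slow only when rewards are small, and hence cheap to lose. Our learning rule is a batched UCB [2], analyzed by the exchange argument of [11]. What is new is the way to reach agreement without a clock or a known time scale, and to hand over uncorrupted statistics in a changing population.

### 1.1 Models

Let $K\ge2$ and $T\ge\max(K,3)$. The rewards $X_k(t)\in[0,1]$ are independent, with a law that depends only on $k$ and has mean $\mu_k$. We write $\mu_{(1)}\ge\dots\ge\mu_{(K)}$ for the sorted means and $\bar\mu=\frac1K\sum_k\mu_k$ for their average.

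There are $N$ players. Player $j$ is present in rounds $a_j\le t\le b_j$, where $a_j\in[T]$ and $b_j$ may exceed $T$ or be infinite. This **schedule** is fixed in advance, and at most $K$ players are present at once. A player on arm $k$ receives $r^j(t)=X_k(t)$ if she is alone there, and $r^j(t)=0$ otherwise. She observes nothing else (**No Sensing**). If $\mathbf M(t)$ is the set of players present, the regret is
$$R_T=\sum_{t=1}^T\sum_{k=1}^{\#\mathbf M(t)}\mu_{(k)}-\mathbb E\sum_{t=1}^T\sum_{j\in\mathbf M(t)}r^j(t).$$

All players run the same algorithm with independent private randomness. A player knows $K$, $T$ and her own lifetime $b_j-a_j+1$. She does not know $t$, the means, or anything about the other players.

**Assumption 1 ($L$-overlap).** Every lifetime is at least $L$. For every $t\in[T]$, some player is present in all the rounds $t,\dots,t+L-1$.

Some overlap is needed. If lifetimes of length $L$ are disjoint, each player faces a new bandit problem, and the worst-case regret is $\Omega(T/\sqrt L)$ [3].

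The dynamic model of [4], with time counted from the first arrival, is the case $b_j=\infty$ for all $j$. It satisfies Assumption 1 for every $L$. We do not tell the players how many rounds remain until $T$, as this would give them a clock.

Let $\mathcal M=\{\#\mathbf M(t):t\in[T]\}$ be the set of population sizes. For $k>\min\mathcal M$, define
$$\Delta_k=\min\{\mu_{(m)}-\mu_{(k)}: m\in\mathcal M,\ m<k\}.$$

| Population | Feedback | Algorithm | Requires | Order of the regret |
|---|---|---|---|---|
| Static | Centralized | [1] | | $\sum_{k>M}\frac{\log T}{\mu_{(M)}-\mu_{(k)}}$ |
| Arrivals | No Sensing | DYN-MMAB [4] | | $\frac{MK\log T}{\bar\Delta^2}+\frac{M^2K\log T}{\mu_{(M)}}$ |
| Arrivals | No Sensing | **Theorem 1** | | $\sum_k\frac{\log T}{\Delta_k}+\mathrm{poly}(K)\log T$ |
| Arrivals, departures | Collisions | [15] | clock, gap | $\sqrt{NT}$, up to logarithms and instance-dependent factors |
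| Arrivals, departures | Collisions | [7] | $M\le K/2$ | $\mathrm{poly}(K)N\big(\sqrt{T\log T}+\frac{\log T}{\bar\Delta^2}\big)$ |
| Arrivals, departures | No Sensing | **Theorem 1** | own lifetime, overlap | $\sum_k\frac{\log T}{\Delta_k}+\mathrm{poly}(K)N\log T$ |

*Table 1: Here $M=\max\mathcal M$ and $\bar\Delta=\min_{i\le M}(\mu_{(i)}-\mu_{(i+1)})$. The three results with departures rest on different assumptions.*

## 2 No clock, No Sensing: reaching centralized performances across generations

A player running RELAY-MMAB goes through three kinds of phases.

1. On arrival, she **calibrates**: she measures how long communication takes on this instance.
2. She then **speaks**: she broadcasts her statistics while decoding those of the others. This phase ends with a *meeting*, at which all participants hold the same data.
3. After a meeting she **works**: she pulls the arms chosen by a UCB rule. She speaks again when she notices a disturbance, when the rule needs an update, or when her departure approaches.

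### 2.1 Signals and words

Set $\Lambda=\lceil\log T\rceil$, $p=1/256$, $Q=K/p$ and $n_0=\kappa K^3\Lambda$, where $\kappa$ is a large universal integer. No constant has been optimized.

After receiving a reward $r$, a player declares a **success** with probability $r$. A success on arm $k$ proves that nobody else pulled $k$.

A **signal** is a sequence $w\in([K]\cup\{*\})^T$. In the $s$-th round of playing it, the signal has **age** $s$ and the player pulls $w(s)$. If $w(s)=*$, she **listens**, that is, she pulls a uniformly random arm. A signal is **on** while it is being played.

Every signal has $w(s)=k$ whenever $s\equiv k\pmod Q$ with $k\in[K]$. These entries are its **knocks**. The **blank** signal equals $*$ everywhere else.

For each arm, a player keeps a **record**, made of a number of samples and the number of successes among them. Records are initially empty. Her **message** consists of:

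- a tag, drawn uniformly from $[T^6]$ on arrival;
- a scale in $[T]$, an arm $g$ and a set $G\subset[K]$, all given by her calibration;
- her $K$ records.

There are at most $T^{9K}$ messages. Each is encoded by a signal called a **word**, which prescribes arms at some further positions, its **pulses**.

**Lemma 1.** *The words can be chosen so that, for all $n_0/5\le n\le T$ and all arms $k,l$:*

*(a) In any $n$ consecutive positions, every signal prescribes $k$ at most $4pn/K$ times, and every word has at least $pn/(2K)$ pulses on $k$.*

*(b) Let a word $w$ be on during $n$ consecutive rounds. Let $w'$ be a blank signal, or a word with another message or another starting round. Then there are at most $12p^2n/K^2$ of these rounds in which $w$ has a pulse on $k$ and $w'$ prescribes $l$.*

One such codebook is fixed as part of the algorithm, so no shared randomness is used.

### 2.2 Description of the protocol

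#### 2.2.1 Calibration phase

Player $j$ plays the blank signal until she has obtained $n_0$ successes while listening. Her **scale** $D_j$ is the duration of this phase. If $Y_k$ of these successes came from arm $k$, she sets
$$g\in\arg\max_kY_k,\qquad G=\{k:Y_k\ge n_0/(10^4K)\}.$$
She then speaks.

#### 2.2.2 Speaking phase

If player $j$ has fewer than $10^6KD_j$ rounds left, she **retires** and plays the blank signal until she leaves. Otherwise she starts the word of her current message.

A word whose message has scale $D_w$ is **ripe** once its age is at least $64D_w$. It is **overdue** once its age is at least $5000D_w$.

At the end of each round in which her own word is overdue, player $j$ computes a **list**. She considers all pairs (message, age) that describe a ripe word with age in $[D_j,T]$. Such a candidate is **refuted** if, in one of her last $D_j$ rounds, she listened and succeeded on the arm that it prescribed. The list consists of the unrefuted candidates. If all of them are overdue, she ends her word and **meets**.

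The two thresholds replace the clock. Ripeness and overdueness can be read from the word itself, so players with different scales agree on them. The delay between the two lets every worker notice a speaker and answer before any decision is taken.

#### 2.2.3 Working phase

When she meets, a player sorts her list by tags. She obtains its size $m$ and her rank $i\in[m]$. She takes $(g,G)$ from the first message, and lets $D^+$ be the largest listed scale.

For each arm $k$, she adopts the listed record with the most samples. Let $n_k$ be its size and $\hat\mu_k$ its mean. Set $B_n=\sqrt{2\Lambda/n}$, with $B_0=\infty$ and $\hat\mu_k=0$ for an empty record. Breaking all ties by arm number, she computes two sets.

- $S$ consists of the $m$ arms with the largest indices $U_k=\hat\mu_k+3B_{n_k}$. It is **certified** if $\hat\mu_k-B_{n_k}\ge\hat\mu_l+B_{n_l}$ for all $k\in S$ and $l\notin S$.
- $S'$ equals $S$ if $S\cap G\neq\emptyset$. Otherwise it is $S$ with its first arm replaced by $g$. The first arm of $S'\cap G$ is the **watched arm**.

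A **session** starts in the next round. It alternates watch blocks and sample blocks, each of $Q$ rounds.

In the $b$-th **watch block**, she pulls the element of $S'$ in position $i+b$ modulo $m$. She thus spends one block on the watched arm every $2mQ$ rounds. We call this block a **visit**.

In **sample blocks**, she pulls the $i$-th element of $S$. The outcome of a sample round $u$ is put aside. It is **recorded** (added to her record) at the end of round $u+D^+$ if she has worked in all the rounds $u-D^+,\dots,u+D^+$. Otherwise it is discarded unread.

She stops working, and speaks, as soon as one of the following occurs.

- **Alarm.** Her last $h_j=\lceil D_j/(2560KQ)\rceil$ visits of this session all failed at one and the same position $r\in[Q]$ of the block.
- **Call.** The set $S$ is not certified, she samples the arm $k\in S$ with the smallest $n_k$, and her record reaches the first number of the form $2^q\Lambda$, $q\ge0$, that exceeds $n_k$.
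- **Departure.** She has fewer than $2\cdot10^6KD_j$ rounds left. If this already holds at the meeting, she speaks at once.

#### 2.2.4 Regret bound of RELAY-MMAB

The next theorem is proved in Appendix A.

**Theorem 1.** *There are universal constants $c_0,c_1$ such that, if Assumption 1 holds with $L\ge c_0K^4\log(T)/\bar\mu$, then*
$$R_T\le c_1\sum_{k>\min\mathcal M}\min\Big\{\frac{\log T}{\Delta_k},\sqrt{T\log T}\Big\}+c_1K^5(N+K\log K)\log T.$$

The first term is the cost of learning. It is paid once by the whole population and does not depend on $N$. The second term covers all communication and does not depend on the means. The algorithm knows neither $L$ nor $\bar\mu$.

### 2.3 Does communication require synchronization?

In the dynamic model of [4], the hypothesis of Theorem 1 always holds and $N\le K$. The overhead is then $\mathcal O(K^6\log K\log T)$, and both the squared gap and the factor $M$ disappear from the cost of learning. This contradicts no theorem of [4]. It does refute the thesis that removing synchronization and sensing prevents communication.

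Short lifetimes do not prevent learning either.

**Corollary 1.** *Under Assumption 1, for all values of the means and of $L$,*
$$R_T=\mathcal O\Big(K\sqrt{T\log T}+K^6\big(T/L+\log K\big)\log T\Big).$$

*Proof.* Players who arrive within $L$ consecutive rounds are all present in the last of them, so $N\le K\lceil T/L\rceil$. If Theorem 1 does not apply, then $R_T\le TK\bar\mu\le c_0K^5(T/L)\log T$. ∎

For fixed $K$ and lifetimes of order $L\le\sqrt T$, the regret per player is thus $\mathcal O(\log T)$ on every instance. A player learning alone loses $\Omega(\sqrt L)$ in the worst case.

## 3 The price of decentralization in the dynamic setting

The results of this section are proved in Appendix B. For $\mathcal M=\{M\}$, the first term of Theorem 1 is the centralized rate of [1]. The classical argument extends to growing populations. Below, $\mathrm{kl}$ is the Bernoulli relative entropy.

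**Proposition 1.** *Let the population grow through the values of a fixed set $\mathcal M$, spending an equal share of the time at each. Consider an algorithm, possibly centralized, whose regret is $o(T^\alpha)$ for all $\alpha>0$ on all Bernoulli instances. For distinct means in $(0,1)$,*
$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge\sum_{k>\min\mathcal M}\frac{\Delta_k}{\mathrm{kl}(\mu_{(k)},\mu_{(k)}+\Delta_k)}.$$

For means in $[1/4,3/4]$, the right-hand side is of order $\sum_k1/\Delta_k$.

The second term of Theorem 1 has no centralized counterpart, since a controller who knows the means has zero regret.

**Theorem 2.** *Let $K\ge3$ and consider Bernoulli arms with means $(\frac12,\frac14,0,\dots,0)$. There are universal constants $c,L_0>0$ such that, for $L_0\le L\le T/2$, every decentralized No Sensing algorithm has*
$$R_T\ge c\,\frac TL\log L$$
*on some schedule that satisfies Assumption 1 and has $N\le T/L+1$. This holds even if the players know the means and the global time.*

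A newcomer must find out which arms are taken, and a few collisions look like bad luck to everyone involved. The same proof gives $\Omega(\log T)$ when nobody leaves.

Fix $K\ge3$ and $L_0\le L\le T/2$. By Theorem 2, the single-player bound $\Omega(\sqrt T)$ of [3], and Corollary 1, the minimax regret under Assumption 1 lies between
$$\Omega\Big(\sqrt T+\frac TL\log L\Big)\qquad\text{and}\qquad\mathcal O\Big(\sqrt{T\log T}+\frac TL\log T\Big).$$
For fixed $\varepsilon>0$ and $T^\varepsilon\le L\le\sqrt T$, it is $\Theta(\frac TL\log T)$, with or without a common clock.

## 4 Conclusion

Players without a clock or sensing can communicate, and can pass what they learn to their successors. With known, overlapping lifetimes, the dynamic problem reduces to the centralized one at a logarithmic cost per player, and a logarithmic cost is necessary.

These results concern what is possible in principle. Our constants are very large, and decoding enumerates $T^{\mathcal O(K)}$ candidates. For large gaps and many arms, the bound of DYN-MMAB can be the smaller one. We leave open the optimal dependence on $K$, the replacement of $\log T$ by $\log L$ in Corollary 1, and the treatment of players whose lifetimes fall below the threshold.

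## References

[1] V. Anantharam, P. Varaiya, J. Walrand. Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, part I. *IEEE Trans. Automatic Control*, 1987.

[2] P. Auer, N. Cesa-Bianchi, P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Computing*, 2002.

[4] E. Boursier, V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.

[5] E. Boursier, V. Perchet. A survey on multi-player bandits. *JMLR*, 2024.

[6] A. Garivier, P. Ménard, G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Math. Operations Research*, 2019.

[7] J. Fan, C. Zhao, S. Li, S. Wang. Decentralized asynchronous multi-player bandits. arXiv:2509.25824, 2025.

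[8] C. Gan. Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. arXiv:2610.05688, 2026.

[9] W. Huang, R. Combes, C. Trinh. Towards optimal algorithms for multi-player bandits without collision sensing information. *COLT*, 2022.

[10] W. Kautz, R. Singleton. Nonrandom binary superimposed codes. *IEEE Trans. Information Theory*, 1964.

[11] B. Kveton, Z. Wen, A. Ashkan, H. Eydgahi, B. Eriksson. Matroid bandits: fast combinatorial optimization with learning. *UAI*, 2014.

[12] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

[13] J. Massey, P. Mathys. The collision channel without feedback. *IEEE Trans. Information Theory*, 1985.

[14] A. Pacchiano, P. Bartlett, M. Jordan. An instance-dependent analysis for the cooperative multi-player multi-armed bandit. *ALT*, 2023.

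[15] J. Rosenski, O. Shamir, L. Szlak. Multi-player bandits: a musical chairs approach. *ICML*, 2016.

[16] C. Shi, W. Xiong, C. Shen, J. Yang. Decentralized multi-player multi-armed bandits with no collision information. *AISTATS*, 2020.

[17] C. Trinh, R. Combes. A high performance, low complexity algorithm for multi-player bandits without collision sensing information. arXiv:2102.10200, 2021.

[18] P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra, A. Russo. Optimal algorithms for multiplayer multi-armed bandits. *AISTATS*, 2020.

[19] R. Zhang, H. Miyamoto, R. Combes, S. Yang. An efficient synchronization scheme for distributed bandits. arXiv:2611.09806, 2026.

## A Complementary material for Section 2

### A.1 The codebook

*Proof of Lemma 1.* Draw all non-knock entries of all words independently. Each arm has probability $p/K$, and $*$ has probability $1-p$.

As $n\ge Q$, any $n$ consecutive positions contain at most $2pn/K$ knocks on each arm. The number of pulses on $k$ is therefore binomial, with mean between $(1-2p)pn/K$ and $pn/K$. By the Chernoff bound, it lies in $[pn/(2K),2pn/K]$ except with probability $2e^{-\Omega(n/K)}$. This gives (a).

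The count in (b) is a sum of indicators, with mean at most $3p^2n/K^2$. These indicators are independent, unless $w'$ is the same word shifted by some $d\ge1$. In that case only rounds at distance $d$ share an entry, so splitting the rounds $t$ by the parity of $\lfloor t/d\rfloor$ gives two sums of independent indicators. Each sum exceeds $6p^2n/K^2$ with probability at most $e^{-p^2n/K^2}$.

There are $T^{\mathcal O(K)}$ conditions, and $n/K^2\ge\kappa K\Lambda/5$. For large $\kappa$, they all hold with positive probability. ∎

### A.2 Regret analysis of RELAY-MMAB

The regret of round $t$ is $\sum_{k\le\#\mathbf M(t)}\mu_{(k)}$ minus the sum of the means of the arms pulled by exactly one player. It lies in $[0,K\bar\mu]$, and $R_T$ is the expected sum of these quantities. We may assume $\bar\mu>0$. Define
$$D=\Big\lfloor\frac{n_0}{4\bar\mu}\Big\rfloor,\qquad\tau=\lfloor D/10\rfloor,\qquad H=10^9KD,\qquad\ell=13K\Lambda.$$
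Then $n_0/5\le D\bar\mu\le n_0/4$, and in particular $D\ge n_0/5$. We choose $c_0$ so that $L\ge H$. If $D>T$, then $R_T\le Kn_0/4$ and we are done, so we assume $D\le T$. Several inequalities below use that $\kappa$ is large.

#### A.2.1 The good event

**Lemma 2.** *With probability at least $1-3/T$, the following hold.*

*(i) All tags are distinct.*

*(ii) Fix any player, any interval of rounds, and any one of these kinds of success: while listening; while listening, on a given arm; while listening, on the arm prescribed by a given word with a given starting round; at a given position of a visit. The number $Z$ of such successes and the sum $P$ of their conditional probabilities given the past satisfy*
$$P/2-\ell\le Z\le2P+\ell.\tag{1}$$

*(iii) For all $k$ and $n\le T$, if the first $n$ samples recorded on arm $k$ in the whole game are collision-free, then their mean is within $B_n$ of $\mu_k$.*

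*Proof.* Item (i) fails with probability at most $N^2/T^6\le T^{-2}$, because $N\le KT\le T^2$.

For (ii), both $\exp(Z-(e-1)P)$ and $\exp((1-1/e)P-Z)$ are supermartingales. Each instance of (1) thus fails with probability at most $2e^{-\ell}$. There are at most $T^{9K+6}$ instances, so the total is at most $1/T$.

For (iii), give each player her own independent Bernoulli$(\mu_k)$ variable for each arm and round, and let her succeed if it equals $1$ and she is alone. This does not change the law of the actions. The variable of a sample round influences nothing until it is recorded, so we may reveal it only then. The variables recorded on arm $k$, in order of recording, are therefore i.i.d. By Hoeffding's inequality, (iii) fails with probability at most $2KTe^{-4\Lambda}\le1/T$. ∎

The complement of this event contributes at most $3K$ to $R_T$, whatever the players do on it. From now on we work on this event, and all arguments are deterministic.

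Call a round **$k$-free** for a player if she listens, nobody works, and no signal prescribes $k$. In such a round, she succeeds on $k$ with conditional probability at least
$$\tfrac1K\big(1-\tfrac1K\big)^{K-1}\mu_k\ge\frac{\mu_k}{eK}.\tag{2}$$
In any listening round, this probability is at most $\mu_k/K$.

#### A.2.2 Agreement without a clock

**Lemma 3.** *The following hold at all times.*

*(A) A calibration lasts at least $D$ rounds and ends after at most $64D$. Its output satisfies $\mu_k\ge10^{-6}\bar\mu$ for $k\in G$, and $\mu_k\le\mu_g$ for $k\notin G$.*

*(B) Every computed list is exactly the set of ripe words that are on.*

*(C) No word has an age above $4\cdot10^5KD$.*

*Proof.* We argue by induction on time. Assume (A), (B) and (C) up to the end of round $t-1$. We first derive four facts. They are valid for the actions up to round $t$ and for the meetings before round $t$ ends.

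**(F1)** *Words end only at meetings. Every finished signal has lasted at least $D$ rounds. At most $4K$ signals are on during any $D$ consecutive rounds.*

A word starts with at least $10^6KD$ rounds left, so by (C) its owner cannot leave during it. It ends only when overdue. A player who finishes calibrating or stops working has enough time left to start a word. Retirement therefore happens only right after a meeting, with at least $6\cdot10^5KD$ rounds left. With (A), this proves the first two claims.

Since $L\ge D$, anyone present in a window of $D$ rounds is present in its first or last round. There are at most $2K$ such players, and each plays at most two signals in the window.

**(F2)** *Nobody works through $\tau$ consecutive rounds during which one and the same signal is on.*

The signal knocks on the watched arm at the same position of every visit. Any $2KQ(h_j+1)$ consecutive working rounds contain $h_j$ complete visits, which then trigger an alarm. By (A), $2KQ(h_j+1)\le D/20+4KQ<\tau$.

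**(F3)** *A meeting occurs exactly when some word is ripe and all ripe words are overdue. Its participants are the owners of these words. Two meetings are more than $4936D$ rounds apart.*

The first two claims follow from (B). A word that is overdue at one meeting was not ripe at the previous one, or it would have ended there. This gives the third claim.

**(F4)** *If a word is overdue at round $u$, nobody works in rounds $u-4935D,\dots,u$.*

In such a round $v$, the word has age at least $64D_w+\tau$. It was not ripe at any earlier meeting. A player working at $v$ has therefore worked through the last $\tau$ rounds, with the word on. This contradicts (F2).

In particular, sessions never overlap. We now prove the three claims at round $t$.

*Proof of (A).* Consider $D$ consecutive rounds of a calibration. At most one session starts in them, so by (F2) at most $2\tau\le D/5$ of them have a worker. By (F1) and Lemma 1(a), signals prescribe $k$ in at most $16pD=D/16$ of them. The player herself knocks in at most $2pD$. Hence at least $D/2$ of these rounds are $k$-free.

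Over $64D$ rounds, her listening successes thus have $P\ge64D\bar\mu/(2e)\ge2.3n_0$, so $Z\ge n_0$ by (1). Over at most $D$ rounds, they have $P\le n_0/4$, so $Z<n_0$. This proves $D\le D_j\le64D$.

Put $x_k=\mu_k/\bar\mu$ and $\nu=n_0/K$. The successes on $k$ during the calibration have $x_k\nu/(10e)\le P\le16x_k\nu$. Therefore
$$x_k\nu/55-\ell\le Y_k\le32x_k\nu+\ell,\qquad\text{where }\ell\le\nu/(2\cdot10^4).$$
Since $Y_g\ge\nu$, we have $g\in G$ and $x_g\ge1/64$. If $k\in G$, the upper bound gives $x_k\ge10^{-6}$. If $k\notin G$, the lower bound gives $x_k\le55\cdot1.5\cdot10^{-4}<1/64$.

*Proof of (B).* Suppose player $j$ computes a list at round $t$. A ripe word that is on has been on for at least $64D\ge D_j$ rounds. It is thus a candidate, and it cannot be refuted.

Conversely, let $w$ be any other candidate, and consider the last $D$ rounds. The word of player $j$ was ripe throughout, so there was no meeting, and by (F1) no word ended. Hence $w$ differs from every signal that was on in this window. By (F4), nobody worked in it.

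By Lemma 1, $w$ has at least $pD/(2K)$ pulses on $k$ in the window. At most $4K\cdot12p^2D/K^2$ of them fall in a round where a signal prescribes $k$. At most $K\cdot12p^2D/K^2$ fall in a round where $j$ does not listen. As $60p\le1/4$, at least $pD/(4K)$ of these pulses fall in $k$-free rounds.

Summing (2) over $k$, the successes that refute $w$ have
$$P\ge\frac{pD\bar\mu}{4eK}>2\ell.$$
By (1), $w$ is refuted.

*Proof of (C).* Suppose a word reaches age $4\cdot10^5KD+1$ at round $t$. It has been ripe since age $4096D$ at the latest, and no meeting has occurred since then. By (F3), each intervening round had a word that was ripe but not overdue.

No word ended in this period, so at most $K$ words are involved. Each of them is not overdue for fewer than $5000\cdot64D$ rounds. This is impossible, because $3.2\cdot10^5KD<4\cdot10^5KD-4096D$. ∎

Facts (F1)–(F4) consequently hold throughout the game.

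#### A.2.3 Inheritance of the statistics

A round is **calm** if no signal is on.

**Lemma 4.**

*(a) A meeting at round $t$ is attended by every player who has been present from $t-5000D$ to $t$ and has not retired.*

*(b) In a calm round, the players present are exactly the participants of the last meeting, and they all work, on distinct arms. Every recorded sample comes from a calm round.*

*(c) The records adopted at a meeting contain all the samples recorded so far in the game.*

*Proof.* (a) Such a player is not calibrating, by (A), and not working, by (F4). She thus plays a word. It began right after her calibration, after a meeting, or after a working round. By (A), (F3) and (F4) respectively, its age is at least $4935D$. It is therefore ripe.

(b) In a calm round, everyone present works, and has worked since the last meeting. Suppose a participant of that meeting had stopped working, or had never started. She would have played a signal, now finished, of length at least $D$. This contradicts (F2). All participants computed the same sets and have distinct ranks, so they pull distinct arms.

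If a signal is on at round $u$, then by (F1) it is on during $\tau$ consecutive rounds of $[u-D^+,u+D^+]$. By (F2), nobody records round $u$.

(c) We show by induction that the adopted records are complete, and that every record of arm $k$ is an initial segment of the samples recorded on $k$. Nothing is recorded before the first meeting.

Let $t_0<t_1$ be consecutive meetings. A participant of $t_0$ who does not retire there works or speaks until $t_1$, and attends $t_1$ by (a). This covers every player who records a sample in between.

There is at least one such participant. Indeed $t_0>5000D$, so Assumption 1 provides a player who is present for $L$ rounds from $t_0-5000D$. She has too much time left to retire before or at $t_0$, and she attends $t_0$ by (a).

The records of $t_0$ therefore reach $t_1$. Each of them has been extended by at most one player, who also attends $t_1$. Taking the largest record for each arm loses nothing. ∎

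With Lemma 2(iii), we obtain at every meeting
$$|\hat\mu_k-\mu_k|\le B_{n_k},\qquad\mu_k\le U_k\le\mu_k+4B_{n_k}.\tag{3}$$

#### A.2.4 Communication cost

An **event** is an arrival, a departure, a call, or the final round $T$.

**Lemma 5.** *If no event occurs in $[t-H,t+H]$, then round $t$ is calm.*

*Proof.* We first show that an alarm requires a signal to have been on during the session, within the last $\tau$ rounds. Otherwise the last $h_j$ visits were calm. Their successes at any fixed position then have
$$P\ge10^{-6}h_j\bar\mu\ge\frac{10^{-6}n_0}{5\cdot2560KQ}>2\ell,$$
and (1) excludes the alarm.

Let $I=[t-H/2,t]$. Throughout $I$, every player has been present for more than $5000D$ rounds and has at least $H\ge2\cdot10^6KD_j$ rounds left. Nobody is calibrating or retired, and a word can start only after an alarm.

Suppose a meeting occurs in $I$ before round $t$. By Lemma 4(a), everybody attends it and starts working. The first player to stop would need an alarm with no signal before it. So nobody stops, and $t$ is calm.

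Suppose now that there is no such meeting and that $t$ is not calm. Among the words on at $t$, take one that started first. By (C), it started at most $4\cdot10^5KD$ rounds ago, and hence after an alarm. Another word was therefore on during the preceding $\tau$ rounds, which lie in $I$. That word started earlier, and by (F1) it is still on at $t$. This is a contradiction. ∎

If $\mathcal M=\{K\}$, there are no calls. Otherwise, let $\delta=\min_k\Delta_k$ and $y=\min\{1/\delta,\sqrt{T/\Lambda}\}\ge1$.

**Lemma 6.** *The number $C$ of calls is at most $K(1+\log_2(144y^2))$.*

*Proof.* A call follows a recorded sample, so its session has $m\in\mathcal M$ by Lemma 4(b). We claim that $S$ is certified whenever $B_{n_k}\le\delta/6$ for all $k\in S$.

This is trivial if $m=K$. Otherwise $\mu_{(m)}-\mu_{(m+1)}\ge\delta$, and (3) shows that $S$ consists of the $m$ best arms. Let $k\in S$ and $l\notin S$. If $B_{n_l}\ge2B_{n_k}$, then
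$$\hat\mu_l+B_{n_l}=U_l-2B_{n_l}\le U_k-4B_{n_k}=\hat\mu_k-B_{n_k}.$$
If $B_{n_l}<2B_{n_k}$, then
$$\hat\mu_l+B_{n_l}\le\mu_k-\delta+4B_{n_k}\le\hat\mu_k+5B_{n_k}-\delta\le\hat\mu_k-B_{n_k}.$$
This proves the claim.

A call is made for the least sampled arm $k$ of an uncertified set, so $n_k<72\Lambda/\delta^2$. Its threshold $2^q\Lambda$ is then at most $\min\{144\Lambda/\delta^2,T\}\le144\Lambda y^2$. By Lemma 4(c), each arm reaches each threshold at most once. ∎

Call a round **irregular** if it lies within distance $2H$ of an event, and **regular** otherwise. The irregular rounds cost at most
$$R^{\rm comm}\le(4H+1)(2N+C+1)K\bar\mu=\mathcal O\big(K^5(N+C)\Lambda\big).\tag{4}$$

#### A.2.5 Exploration regret

**Lemma 7.** *The regular rounds cost at most $2\sum_{k>\min\mathcal M}\min\{128\Lambda/\Delta_k,\,16\sqrt{T\Lambda}\}$.*

*Proof.* Label the arms in this proof by decreasing means. Call a sample round **complete** if all participants of its session record it.

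By Lemma 5, all rounds within distance $H\ge D^++Q$ of a regular round are calm. A regular sample round is therefore complete. A regular watch round $t$ is followed by the complete round $t+Q$. By (A), the total mean of $S'$ is at least that of $S$, so round $t$ costs no more than round $t+Q$. It thus suffices to bound the cost of the complete rounds and to double it.

In a complete round, match the arms $k\in S\setminus[m]$ one-to-one with the arms $l\in[m]\setminus S$, and charge $\mu_l-\mu_k$ to $k$. The charges add up to the regret of the round. Since $\mu_l\le U_l\le U_k$, (3) gives
$$\Delta_k\le\mu_l-\mu_k\le\min\{1,4B_{n_k}\}.$$

A certified set has zero regret, by (3). If $S$ is not certified, the call rule allows at most $\max\{\Lambda,\min_{i\in S}n_i\}$ complete rounds in the session. All workers record initial segments of the same sequence of rounds. So if the current round yields the $s$-th sample ever recorded on $k$, then $s\le2\max\{\Lambda,n_k\}$.

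Whether $n_k\ge\Lambda$ or not, the charge is thus at most $8\sqrt{\Lambda/s}$. This in turn forces $s\le64\Lambda/\Delta_k^2$. Each value of $s$ occurs at most once, so the total charge to arm $k$ is at most
$$\sum_{s\le\min\{64\Lambda/\Delta_k^2,\,T\}}8\sqrt{\Lambda/s}\le\min\{128\Lambda/\Delta_k,\,16\sqrt{T\Lambda}\}.\qquad∎$$

#### A.2.6 Total regret

We use the inequality $a\log y\le y+a\log a$ with $a=K^6$. By Lemma 6 and (4),
$$R^{\rm comm}=\mathcal O\big(K^5N\Lambda+K^6\Lambda\log K+\Lambda y\big),$$
where the last term is absent if $\mathcal M=\{K\}$. Up to a constant, $\Lambda y=\min\{\Lambda/\delta,\sqrt{T\Lambda}\}$ is one of the terms of the sum in Theorem 1. Adding the bound of Lemma 7 and the contribution $3K$ of the bad event proves Theorem 1. ∎

## B Complementary material for Section 3

### B.1 Proof of Proposition 1

Fix $k$, and let $m$ be the largest element of $\mathcal M$ below $k$. Let $n_k$ count the collision-free pulls of the $k$-th best arm, up to the end of the period with $m$ players.

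Raise the mean of this arm to some $\mu'$ slightly above $\mu_{(m)}$. Consider the event that it is pulled without collision in more than half of that period. For every $\alpha>0$, this event has probability $o(T^{\alpha-1})$ on the original instance and $1-o(T^{\alpha-1})$ on the modified one.

The change-of-measure inequality [6, 12] states that $\mathbb E[n_k]\,\mathrm{kl}(\mu_{(k)},\mu')$ is at least the $\mathrm{kl}$ divergence between these two probabilities. It is therefore at least $(1-o(1))\log T$.

Each counted pull occurs with at most $m$ players present, and so adds at least $\mu_{(m)}-\mu_{(k)}=\Delta_k$ to the regret. Let $\mu'$ decrease to $\mu_{(m)}$ and sum over $k$. ∎

### B.2 Proof of Theorem 2

**A random schedule.** One player is always present. Split time into $\lfloor T/(2L)\rfloor$ slots of $2L$ rounds. Each slot begins with $w=\lfloor\sqrt L\rfloor$ windows of $w$ rounds. Independently for each slot, draw $\theta\in\{1,2\}$, a window and a fair coin, all uniformly.

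- If $\theta=2$, a second player is present for the whole slot. These $\theta$ players are the *residents*.
- If the coin shows heads, a *visitor* arrives at the start of the chosen window and stays for $L$ rounds.

Every such schedule satisfies Assumption 1 and has $N\le T/L+1$. Let $\rho$ be the expected regret in a given slot. It suffices to prove $\rho=\Omega(\log L)$, so we assume $\rho\le\log L$. Conditionally on $\theta$ and the coin, the expected regret of the slot is at most $4\rho$.

Say that the residents *deviate* in a round if the set of arms they pull is not $[\theta]$. Without a visitor, a deviation costs at least $1/4$. The probability of a deviation in the chosen window is then at most $\epsilon=16\rho/w$.

**A few collisions go unnoticed.** Let $\mathbb P_\theta$ be the law given $\theta$ and the presence of a visitor. Put $n=\lfloor\frac18\log_2L\rfloor$. Define a *virtual visitor*, who has the algorithm and private randomness of the real one but receives the rewards $X_k(t)\mathbb 1\{k>\theta\}$. The two act identically up to and including the first deviation in the window.

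Let $F$ be the event that the residents deviate in the window, and that the visitor pulls arms of $[\theta]$ at most $n$ times before the first deviation. We claim that
$$\mathbb P_\theta(F)\le2^n\epsilon.\tag{5}$$

Condition on the window and on the trajectory of the virtual visitor. Let $W$ be the set of pairs (arm, round) of her first $n$ pulls in $[\theta]$ within the window, or of all of them if there are fewer. On $F$, until they deviate, the residents observe what they would observe with no visitor and with $X_k(t)=0$ on $W$.

With no visitor, the time of the first deviation depends only on the earlier history, the residents' randomness and the rewards of the arms in $[\theta]$. Given the window, these are independent of the virtual trajectory. The rewards on $W$ all vanish with probability at least $2^{-n}$, so forcing them to zero multiplies the probability of a deviation by at most $2^n$. Averaging gives (5).

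For large $L$, we have $2^n\epsilon\le L^{-1/8}/4$.

**The visitor's dilemma.** Let $V$ count the pulls of the virtual visitor in $\{1,2\}$ during the window, and let $q=\mathbb P_2(V\le n)$. When $\theta=2$, she sees only zeros. When $\theta=1$, she also sees only zeros, except that each pull of arm 2 returns $1$ with probability $1/4$. Hence
$$\mathbb P_1(V\le n)\ge(3/4)^nq\ge L^{-1/8}q.$$

Suppose that $\theta=1$, that $V\le n$ and that $F$ fails. Then the resident never deviates in the window, and arm 2 is unused in at least $w-n$ rounds. By (5),
$$4\rho\ge\frac{w-n}4\,L^{-1/8}\Big(q-\frac14\Big).$$
As $\rho\le\log L$, this forces $q<1/2$ for large $L$.

Suppose now that $\theta=2$, that $V>n$ and that $F$ fails. Then the visitor collides more than $n$ times with a resident, and each collision costs at least $1/4$. By (5),
$$4\rho\ge\frac n4\,(1-q-2^n\epsilon)\ge\frac n{16}.$$

Thus $\rho=\Omega(\log L)$ in every slot. Summing over the slots, some schedule has regret $\Omega(\frac TL\log L)$. Nothing in the argument prevents the players from knowing the means or the time. With a single slot of length $2\lfloor T/2\rfloor$, nobody needs to leave, which gives the bound $\Omega(\log T)$ for arrivals only. ∎
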